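# Shuffling Backwards: Approximating the Heat Kernel of Finite Symmetric Groups in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Random transpositions are the basic diffusion on the symmetric group $S_n$. The scores and posteriors of this diffusion depend on its transition probability, the heat kernel. The kernel is usually too small to estimate by simulation, and its character expansion is a signed sum of $e^{\Theta(\sqrt n)}$ terms. We give an explicit formula that determines the heat kernel within a factor $n^{O(1)}$ for every permutation and every time. From it we obtain a fully polynomial randomized approximation scheme for the kernel, and a polynomial-time sampler for the walk conditioned on an arbitrary endpoint. All concrete scores and posteriors of the continuous-time walk can therefore be approximated in polynomial time. For the discrete-time chain, the kernel and posterior can be approximated outside a set of endpoints of arbitrarily small probability.

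## 1 Introduction

A diffusion model relies on three features of its forward process: the kernel $q(X_t\mid X_0)$, its score, and the posterior $q(X_s\mid X_t,X_0)$. For Gaussian or coordinatewise noise, all three have closed forms. A shuffle of $n$ objects has no such product structure.

Zhang, Yang and Liao (2025) met this obstacle when they built diffusion models on $S_n$. Among the shuffles they consider, they have a formula for the kernel only for the riffle shuffle. They give this as one reason for abandoning the usual posterior form of the variational bound. They also leave open how to combine shuffling with concrete scores and score entropy.

We show that for random transpositions all three objects can be approximated in polynomial time. Our main result is a two-sided estimate of the heat kernel that holds for every cycle type and every time (Theorem 1). It rests on a description of how the walk reaches a prescribed permutation. Up to a polynomial factor, it suffices to count trajectories whose transposition graph has one distinguished component, while every other component carries at most two cycles of the endpoint. We then turn the estimate into algorithms of arbitrary accuracy (Theorem 2) and apply them to scores and posteriors (Corollaries 3 and 4).

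## 2 Related Works

**Random Walks on Finite Groups.** Diaconis and Shahshahani (1981) proved cutoff for random transpositions, and Teyssier (2020) found the limit profile. Berestycki and Durrett (2006) and Schramm (2005) described typical permutations before mixing. Our estimate covers every permutation, however unlikely. The character formula gives no efficient algorithm: it has superpolynomially many terms, and evaluating characters is #P-hard (Hepler, 1994; Ikenmeyer, Pak and Panova, 2022).

**Factorizations into Transpositions.** Trajectories of the walk are factorizations, and transitive factorizations are counted by Hurwitz numbers. Closed formulas exist in genus zero (Hurwitz, 1891) and for one cycle (Jackson, 1988). Louf and Teyssier (2026) treat very high genus through mixing times. Samplers are known in genus zero (Duchi, Poulalhon and Schaeffer, 2014) and for an $n$-cycle in fixed genus (Féray, Louf and Thévenin, 2021). The heat kernel sums over all genera and all ways of grouping cycles into components. Controlling the latter sum is the main work here. Our one-parameter weights for a large component resemble those in local limits of high genus maps (Budzinski and Louf, 2022).

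**Diffusion Models and Approximate Counting.** Continuous-time discrete diffusion (Campbell et al., 2022), concrete score matching (Meng et al., 2022) and score entropy (Lou, Meng and Ermon, 2024) work with ratios of probabilities. Our passage from a polynomial-factor estimate to arbitrary accuracy is the method of Sinclair and Jerrum (1989).

## 3 The Heat Kernel on Finite Symmetric Groups

Let $(X_u)_{u\ge0}$ start at the identity of $S_n$, $n\ge2$, and be multiplied by each transposition at rate one. Write $p_u(\sigma)=\mathbb P(X_u=\sigma)$. The *bridge* to $\sigma$ is the walk on $[0,u]$ conditioned on $X_u=\sigma$. If $N_t(\sigma)$ counts the ways to write $\sigma$ as a product of $t$ transpositions, then

$$F_u(\sigma):=e^{u\binom n2}p_u(\sigma)=\sum_{t\ge0}N_t(\sigma)\frac{u^t}{t!}=\frac1{n!}\sum_{\lambda\vdash n}\dim(\lambda)\,\chi^\lambda(\sigma)\,e^{u\,c(\lambda)},\tag{1}$$

where $c(\lambda)=\sum_i\big[\binom{\lambda_i}2-(i-1)\lambda_i\big]$. The last equality is Frobenius's formula.

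Let $\mu_1,\dots,\mu_\ell$ be the cycle lengths of $\sigma$. For $B\subseteq[\ell]$ put $\mu(B)=\sum_{i\in B}\mu_i$. The letter $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

### 3.1 The Forward Process: A Two-Sided Estimate

Large times are classical. Partitions with $\lambda_1=n-j$ satisfy $\binom n2-c(\lambda)\ge nj/2$, and their squared dimensions sum to at most $\binom nj^2j!\le n^{2j}$. Hence

$$|n!\,p_u(\sigma)-1|\le\sum_{j\ge1}\big(n^2e^{-un/2}\big)^j,\tag{2}$$

which is at most $1/3$ when $un\ge8\log n$. For the estimate we therefore assume $0<un\le8\log n$. We also assume $n\ge27$, so that $u\le1$.

**The Weights.** Put $s(c)=\sinh(c/2)/(c/2)$ and $A=1000$. For real $m\ge0$ and integers $k\ge1$, define

$$\Gamma(m)=m\log s(um),\qquad h(m)=\Gamma'(m),\qquad E(m)=m\,h(m)-\Gamma(m),$$

$$v(k)=\frac{(2\sinh(uk/2))^{k-1}}{k!\,(eu)^k},\qquad w_m(k)=e^{h(m)k}\,\mathbf 1\{h(m)k\ge A\}.$$

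Informally, $v(k)$ is the weight of a $k$-cycle that forms its own component. Its weight inside a component of size $m$ is $w_m(k)$, and opening that component costs $e^{-E(m)}$. We abbreviate $v_i=v(\mu_i)$.

**The Core.** Put

$$b_*=u^{-2/3},\qquad L(k)=1+\log_+(b_*/k),\qquad M(k)=\sum_{i:\,\mu_i\ge k}\mu_i .$$

Let $k_0$ be the least positive integer $k$ with $k\,h(M(k))\ge A\,L(k)$, or $\infty$ if there is none. The *core* is the set of cycles of length at least $k_0$. Let $M_0$ be their total length, and let $\mathcal N$ index the other cycles. With $\pi_i=v_i/(v_i+w_m(\mu_i))$, define

$$\Phi(m)=e^{h(m)M_0-E(m)}\prod_{i\in\mathcal N}\big(v_i+w_m(\mu_i)\big)\;\exp\Bigg(\sum_{\{i,j\}\subseteq\mathcal N}\frac{u^2\mu_i^2\mu_j^2}{\mu_i+\mu_j}\,\pi_i\pi_j\Bigg).$$

**Theorem 1.** *For all $n\ge27$, $0<u\le 8(\log n)/n$ and $\sigma\in S_n$,*

$$n^{-C}\le\frac{p_u(\sigma)}{e^{-u\binom n2}\,(eu)^n\,\max_m\Phi(m)}\le n^{C},$$

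*where the maximum is over integers $M_0\le m\le2n$.*

The proof is given in Appendices A–D. The last factor of $\Phi$ accounts for components with two cycles. It can be superpolynomial: for the identity and $m=0$, its logarithm is about $(un)^2/4$.

### 3.2 The Reverse Process: Approximation and Bridges

**Theorem 2.** *There are randomized algorithms that take any $\sigma\in S_n$, rational $u>0$ and $\varepsilon\in(0,1)$, and do the following.*

*(a) Output $p_u(\sigma)$ within relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in $n$, $1/\varepsilon$ and the bit length of $u$.*

*(b) Sample the sequence of jumps of the bridge to $\sigma$ within total variation distance $\varepsilon$, in time polynomial in these parameters and $u$.*

Given the jumps, the jump times are sorted independent uniform points of $[0,u]$. Thus (b) samples the whole bridge.

*Proof.* By (2), part (a) is immediate unless $un\le8\log(n/\varepsilon)$. So we may allow time polynomial in $u$ in both parts.

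Theorem 1 and (2) give a deterministic polynomial-time estimate of $F$, within a factor $n^C$, at every positive time and permutation. Numerical rounding is discussed at the end of Appendix B. For $n<27$ we evaluate (1) directly.

Let $N$ be the number of jumps of the bridge, and let $d=n-\ell$ be its minimum. We have $F_u(\sigma)\ge u^d/d!$ and $F_{2u}(\sigma)\le(un^2)^de^{un^2}/d!$. Thus $\mathbb E\,2^N=F_{2u}(\sigma)/F_u(\sigma)\le n^{2n}e^{un^2}$. We can therefore choose a polynomially bounded integer $R\ge10\,\mathbb E N^2/\varepsilon$. Put $\delta=u/R$.

Consider the tree whose nodes are sequences $(g_1,\dots,g_j)$, $j\le R$, of transpositions and identities. A node containing $t$ transpositions gets mass

$$\delta^t\,F_{(R-j)\delta}\big((g_1\cdots g_j)^{-1}\sigma\big).$$

Let $\Omega$ be the sum of all transpositions in the group algebra. Since $e^{\delta\Omega}\ge1+\delta\Omega$ coefficientwise, each node has at least the total mass of its children. The root has mass $F_u(\sigma)$. The leaf masses are known exactly, and they sum to

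$$\sum_t\binom Rt\delta^tN_t(\sigma)=F_u(\sigma)\,\mathbb E\prod_{i<N}\Big(1-\frac iR\Big)_+\ge(1-\varepsilon/10)F_u(\sigma).$$

The same calculation shows that a leaf drawn in proportion to its mass gives the jumps of the bridge within total variation distance $\varepsilon/10$.

Delete the leaves of mass zero. Weight the edge above each node by that node's estimated mass, using exact masses at leaves. Give the root a loop weighted by its estimated mass. Run the lazy weighted random walk from the root.

The total weight below any edge is at most $Rn^{2C}$ times the weight of that edge. A set avoiding the root is covered by the subtrees at its highest nodes, and the edges above those nodes leave the set. Applying this to the side of any cut that avoids the root shows that the conductance is at least inverse polynomial. The stationary probabilities of the root and of the set of leaves are also at least inverse polynomial. By the conductance bound of Sinclair and Jerrum (1989), the walk mixes in polynomial time.

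Rejecting samples that are not leaves proves (b). The ratio of the two stationary probabilities is the total leaf mass divided by the known weighted degree of the root. Estimating this ratio proves (a). ∎

### 3.3 Scores, Posteriors and the Discrete-Time Chain

By group invariance we may take $X_0=\mathrm{Id}$. Theorem 2 immediately gives the following.

**Corollary 3.** *For all permutations $\sigma,\sigma'$, transpositions $\tau$ and rational times $0<r<u$, the concrete score $p_u(\sigma\tau)/p_u(\sigma)$ and the posterior*

$$\mathbb P(X_r=\sigma'\mid X_u=\sigma)=p_r(\sigma')\,p_{u-r}(\sigma'^{-1}\sigma)/p_u(\sigma)$$

*have fully polynomial randomized approximation schemes. The posterior can be sampled with the guarantees of Theorem 2(b).*

The discrete chain of Zhang et al. (2025) applies each transposition with probability $2/n^2$ and holds with probability $1/n$. Let $q^{(t)}$ be its law after $t$ steps.

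**Corollary 4.** *For $t\ge1$ and $\eta\in(0,1)$, the following holds for every $\sigma$ outside a set of $q^{(t)}$-probability at most $\eta$. In randomized time polynomial in $n,t,1/\varepsilon,1/\eta$, one can estimate $q^{(t)}(\sigma)$ within relative error $\varepsilon$, and sample the $t$-step trajectory conditioned to end at $\sigma$ within total variation distance $\varepsilon$.*

*Proof.* Add identity moves at rate $n/2$ to the continuous walk, and take $u=2t/n^2$. The total number $N'$ of moves is Poisson with mean $t$, and

$$q^{(t)}(\sigma)\,\mathbb P(N'=t)=p_u(\sigma)\,\mathbb P(N'=t\mid X_u=\sigma).$$

The set where $q^{(t)}<\eta p_u$ has $q^{(t)}$-probability at most $\eta$. Outside it, the conditional probability above is at least $\eta/(e\sqrt t)$. Sample bridges, insert independent identity moves, and keep the trajectories with $N'=t$. The acceptance frequency and Theorem 2(a) give $q^{(t)}(\sigma)$. ∎

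## 4 Conclusion

Up to a polynomial factor, the heat kernel of random transpositions is a one-dimensional maximum of an explicit function of the cycle lengths. This makes its scores, posteriors and bridges accessible in polynomial time.

No such theorem holds for all generating sets unless $\mathrm{NP}=\mathrm{RP}$. Suppose only the edges of a connected input graph may be swapped. At $u=2^{-n^4}$, a constant-factor estimate of the kernel reveals the least number of swaps that produce $\sigma$, and finding that number is NP-hard (Miltzow et al., 2016). Other conjugacy classes are the natural next case.

## A The Weight of a Connected Component

A *block* is a nonempty set $B\subseteq[\ell]$. Let $F(B)$ be the series (1) for the restriction of $\sigma$ to the cycles in $B$, and put $F(\varnothing)=1$. Let $f(B)$ be the part of $F(B)$ coming from factorizations whose transpositions form a connected graph. Put $\hat f(B)=f(B)/(eu)^{\mu(B)}$. Splitting a factorization into components gives

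$$Z:=\frac{F_u(\sigma)}{(eu)^n}=\sum_{\Pi}\prod_{B\in\Pi}\hat f(B),\tag{3}$$

where $\Pi$ runs over the set partitions of $[\ell]$.

We need a positive expression for $\hat f$. Put $Q=e^u$. Let $G_i$ be independent Gamma variables with shape $\mu_i$ and scale one, and write $G(T)=\sum_{i\in T}G_i$.

**Lemma 5.** *If $b=\mu(B)$, then $\hat f(B)=v(b)W(B)$, where*

$$W(B)=\mathbb P\left(\frac{G(T)}{G(B)}\ge\frac{Q^{\mu(T)}-1}{Q^b-1}\ \text{ for all }T\subseteq B\right).$$

The proof combines the determinantal form of the Hurwitz series (compare Okounkov, 2000), a decomposition of Harder–Narasimhan type (compare Reineke, 2003), and Postnikov's volume formula.

*Proof.* **A determinant.** Work in $\mathbb R[z_1,\dots,z_\ell]/(z_i^2)$, and write $z^B=\prod_{i\in B}z_i$. For a function $\gamma(B,d)$ and $i,j\in\mathbb Z$, set

$$P^\gamma_{ij}=\sum_{B\subseteq[\ell]}z^B\,Q^{\binom b2-(i-1)b}\,\frac{\gamma(B,b-i+j)}{(b-i+j)!},\qquad b=\mu(B),$$

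omitting terms with $b-i+j<0$. We claim that for $\gamma\equiv1$,

$$\det(P^1_{ij})_{i,j=1}^n=\sum_Bz^BF(B)=\exp\sum_{B\ne\varnothing}z^Bf(B).\tag{4}$$

Let $\delta=(n-1,\dots,0)$. Consider the linear functional on polynomials in $\xi_1,\dots,\xi_n$ that sends $\xi^{\nu+\delta}$ to $Q^{c(\nu)}\det(1/(\nu_i-i+j)!)$. It is alternating, because $c(\nu)$ is symmetric in the numbers $\nu_i-i$. So it takes the same value on $\xi^\delta s_\lambda$ as on $\xi^{\lambda+\delta}$, where $s_\lambda$ is the Schur polynomial. That value is $Q^{c(\lambda)}\dim(\lambda)/|\lambda|!$.

By multilinearity in the rows, the coefficient of $z^B$ in the determinant is the value of this functional on

$$\xi^\delta\prod_{i\in B}\sum_a\xi_a^{\mu_i}=\sum_{\lambda\vdash b}\chi^\lambda\big((\mu_i)_{i\in B}\big)\,\xi^\delta s_\lambda .$$

Now (1) gives the first equality in (4). The second is the decomposition into components.

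**A factorization.** Draw $d$ independent subsets $V_1,\dots,V_d$ of $B$, each containing $i$ independently with probability $1-Q^{-\mu_i}$. The function $e(T)=\#\{a:V_a\subseteq T\}-\mu(T)$ is supermodular. Define

$$\alpha(B,d)=\mathbb P\big(e(T)\le e(B)\text{ for all }T\subseteq B\big),$$

$$\beta(B,d)=\mathbb P\big(e(\varnothing)=0\text{ and }e(T)<0\text{ for all }\varnothing\ne T\subseteq B\big).$$

By supermodularity, $e$ has a unique largest maximizer $T$. It is characterized by $e(T')\le e(T)$ for $T'\subseteq T$ and $e(T')<e(T)$ for $T'\supsetneq T$. Specifying $T$ and the $k$ sets contained in it gives

$$1=\sum_{T\subseteq B}\sum_k\binom dkQ^{-k(b-\mu(T))}\,\alpha(T,k)\,\beta(B\setminus T,d-k).$$

After division by $d!$, this says $P^1=P^\alpha P^\beta$, with intermediate index $i+k-\mu(T)$. Since $\alpha(B,d)=0$ for $d<b$, the matrix $P^\alpha$ is upper triangular. Similarly, $P^\beta$ is lower triangular with unit diagonal.

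Define a vector $r$ by $r_j=0$ for $j<0$, $r_0=1$, and $(P^\beta r)_j=0$ for $j\ge1$. Then $r_1=-P^\beta_{10}$. By induction $r_j$ involves only monomials $z^B$ with $\mu(B)\ge j$, so $r_j=0$ for $j>n$. Triangularity gives $\sum_{j=0}^nP^1_{ij}r_j=0$ for $i\ge1$. Therefore replacing column $1$ by column $0$ multiplies the determinant (4) by $P^\beta_{10}$.

Insert a factor $y^{b-i+j}$ in each term of $P^1_{ij}$. In (4), this replaces $z^B$ by $y^bz^B$. Differentiation in $y$ sends column $j$ to column $j-1$, so only the first column contributes to the derivative of the determinant. At $y=1$ we get $\sum_Bb\,f(B)z^B=P^\beta_{10}$, that is,

$$f(B)=Q^{\binom b2}\,\beta(B,b-1)/b!.$$

**A volume.** We use the following result of Postnikov (2009, Proposition 6.3 and Section 9). Let $V$ be a random nonempty subset of a $b$-element set, and let $\xi$ be uniform in the standard simplex on that set. Then the following two events have the same probability:

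- among $b-1$ independent copies of $V$, any $k\ge1$ cover at least $k+1$ points;
- $\sum_{a\in I}\xi_a\ge\mathbb P(V\subseteq I)$ for every subset $I$.

Apply this to the union of the cycles in $V_1$, conditioned to be nonempty. The first event has probability $\beta(B,b-1)/(1-Q^{-b})^{b-1}$. In the second, only unions of cycles matter, and for those $\mathbb P(V\subseteq I)=(Q^{|I|}-1)/(Q^b-1)$. The sums of $\xi$ over the cycles have the law of $(G_i/G(B))_{i\in B}$. Hence $\beta(B,b-1)=(1-Q^{-b})^{b-1}W(B)$, which proves the lemma. ∎

## B Preliminary Estimates

With $c=um$, we have $h(m)=\log s(c)+\big[\tfrac c2\coth\tfrac c2-1\big]$, and the bracket equals $E(m)/m$. Both summands vanish at zero, increase, and are convex in $c$. Both are concave in $c^2$, since they equal $\sum_{j\ge1}\log(1+c^2/(4\pi^2j^2))$ and $\sum_{j\ge1}2c^2/(c^2+4\pi^2j^2)$. Consequently, for $\rho\ge1$,

$$\rho\,h(m)\le h(\rho m)\le\rho^2h(m),\qquad h(m)\asymp\min(c,c^2),\qquad \tfrac13mh(m)\le\Gamma(m)\le\tfrac12mh(m)\le E(m).\tag{5}$$

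Also $E$ is superadditive, $E'(m)=mh'(m)\le2h(m)$, and $h(b_*)\asymp1/b_*$. Stirling's formula gives, for $1\le b\le n$,

$$\frac1{ub^{3/2}}\lesssim v(b)\le\frac{e^{\Gamma(b)}}{ub^{3/2}},\qquad v(b)\ge n^{-C}e^{\Gamma(b)}.\tag{6}$$

Put $x_i=\mu_i/b_*$. Call a block *light* if $\mu(B)\le b_*$, and *heavy* otherwise.

**Lemma 6.** *Let $B$ be a block and $b=\mu(B)$.*

*(a) If $B$ is heavy, then $\hat f(B)\le Ce^{\Gamma(b)}\prod_{i\in B}\min\big(1,C\sqrt{h(b)\mu_i}\big)$.*

*(b) If $B$ is light and $|B|\ge3$, then $\hat f(B)\le\prod_{i\in B}C\sqrt{x_i}$.*

*(c) If $B=\{i,j\}$ is light, then $\hat f(B)=e^{O(x_i+x_j)}\,v_iv_j\,x_i^2x_j^2/(x_i+x_j)$.*

*Proof.* Put $c=ub$. If $c>1$, then $B$ is heavy and $h(b)\gtrsim1$, so (a) follows from $W\le1$. Suppose $c\le1$. The constraints for $\{i\}$ and its complement in Lemma 5 imply

$$\frac{b\,G_i}{\mu_iG(B)}\in\Big[\frac c{e^c-1},\ \frac{ce^c}{e^c-1}\Big]\subseteq\big[\max(\tfrac12,1-c),\ 1+c\big].\tag{7}$$

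The total $G(B)$ is independent of these ratios. It lies in $[b,b+cb]$ with probability $\gtrsim\min(1,c\sqrt b)$. Together with (7), this event forces $G_i/\mu_i\in[1-c,1+3c]$ for all $i$. The density of $G_i$ is at most $\mu_i^{-1/2}$, so

$$W(B)\lesssim\frac{\prod_{i\in B}\min(1,4c\sqrt{\mu_i})}{\min(1,c\sqrt b)}.$$

Put $X=b/b_*$. Then $c\sqrt b=X^{3/2}$ and $c\sqrt{\mu_i}=X\sqrt{x_i}$. With (5) and (6), this proves (a). For light $B$ it gives $\hat f(B)\le X^{|B|-3}\prod_iC\sqrt{x_i}$, which proves (b).

In (c), $W(B)$ is the probability that a $\mathrm{Beta}(\mu_i,\mu_j)$ variable lies in an interval around $\mu_i/b$ of length

$$\frac{(Q^{\mu_i}-1)(Q^{\mu_j}-1)}{Q^b-1}=e^{O(c)}\,\frac{u\mu_i\mu_j}b .$$

By (7), the density on this interval is $e^{O(c+bc^2)}$ times its value at $\mu_i/b$. That value is

$$\frac{(b-1)!\,\mu_i^{\mu_i}\mu_j^{\mu_j}}{\mu_i!\,\mu_j!\,b^{b-2}}.$$

Here $c\le X\le1$ and $bc^2=X^3$. Moreover $(eu)^kv(k)=e^{O(X^3)}(uk)^{k-1}/k!$ for $k\le b$. Multiplying gives $\hat f(B)/(v_iv_j)=e^{O(X)}u^2\mu_i^2\mu_j^2/b$, as claimed. ∎

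The definition of the core ensures that there are few other cycles at each scale.

**Lemma 7.** *For $i\in\mathcal N$ we have $x_i=O(1)$ and $v_i\asymp x_i^{-3/2}$. Moreover:*

*(a) $\sum_{i\in\mathcal N}x_i^{7/4}=O(1)$.*

*(b) For any $h>0$ and $\Lambda\ge\log(2+hb_*)$, with all sums restricted to $\mathcal N$,*

$$\sum_{h\mu_i<4A}\frac{\sqrt{h\mu_i}}{v_i}\lesssim\Lambda,\qquad\sum_{h\mu_i\ge A}\frac1{v_i+e^{h\mu_i}}\lesssim\Lambda,\qquad\sum_{h\mu_i\ge A}v_i^{-0.98}\lesssim\Lambda^2e^{0.03\Lambda}.$$

*(c) If the core has $\ell_0\ge1$ cycles and $\kappa=k_0h(M_0)$, then $\ell_0^2\,e^{2L(k_0)}\lesssim e^{\kappa/16}$.*

*Proof.* For $k<k_0$ we have $h(M(k))\lesssim L(k)/k$. By (5), $uM(k)\lesssim\sqrt{L(k)/k}+L(k)/k$. Hence for every integer $k\ge1$,

$$\sum_{i\in\mathcal N:\ k\le\mu_i<2k}x_i^{3/2}\lesssim\sqrt{L(k)}+\frac{L(k)}{\sqrt k}\lesssim L(k).\tag{8}$$

Taking $k=\mu_i$ shows that $x_i=O(1)$, and then (6) gives $v_i\asymp x_i^{-3/2}$. We now sum (8) over powers of two.

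The sum in (a) is $\lesssim\sum_{k\lesssim b_*}(k/b_*)^{1/4}L(k)=O(1)$. The first sum in (b) is

$$\lesssim\sum_{hk<4A}\sqrt{hk}\,\Big(\Lambda+\log_+\frac1{hk}\Big)\lesssim\Lambda .$$

The cycles with $h\mu_i\ge A$ occupy $O(\Lambda)$ dyadic classes. In these classes $L(k)\lesssim\Lambda$ and $v_i\lesssim e^{3\Lambda/2}$. So $\sum1/v_i\lesssim\Lambda^2$ over these cycles, which gives the third bound in (b).

For the second bound, the cycles with $A\le h\mu_i\le2\Lambda$ occupy $O(\log(2+\Lambda))$ classes. By the first inequality in (8), they contribute $O(\sqrt\Lambda\log(2+\Lambda)+\Lambda)=O(\Lambda)$. Each remaining cycle contributes at most $e^{-2\Lambda}\lesssim e^{-\Lambda/2}/v_i$, for a total of $O(1)$.

For (c), write $L=L(k_0)$ and use $\ell_0\le M_0/k_0$. If $M_0\le b_*$, then $\ell_0\le e^L$. Otherwise (5) gives $\kappa\gtrsim k_0M_0/b_*^2$, so $\ell_0\lesssim\kappa e^{2L}$. In both cases $\ell_0^2e^{2L}\lesssim\kappa^2e^{6L}$, and $L\le\kappa/1000$. ∎

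We next replace $\Phi$ by a sum over configurations. A *configuration* is a matching of $\mathcal N$ by light pairs, together with a label, *in* or *out*, on each unmatched cycle. A pair has weight $\hat f(\{i,j\})$, an out cycle has weight $v_i$, and an in cycle has weight $w_m(\mu_i)$. Let $D(m)$ be the sum over configurations of the product of these weights. It is nondecreasing in $m$. Put

$$\Psi(m)=e^{h(m)M_0-E(m)}D(m).$$

**Lemma 8.** $\Psi(m)\asymp\Phi(m)$.

*Proof.* After division by $\prod_{i\in\mathcal N}(v_i+w_m(\mu_i))$, the sum $D(m)$ becomes a sum $Y$ over matchings. Its edge weights on light pairs are

$$\varphi_{ij}=e^{O(x_i+x_j)}\,\pi_i\pi_j\,\frac{x_i^2x_j^2}{x_i+x_j}\lesssim x_i^{5/4}x_j^{7/4}.$$

By Lemma 7(a), $\sum_i(\sum_j\varphi_{ij})^2=O(1)$. Also $\sum\varphi_{ij}$ differs from the pair sum in $\Phi$ by $O(\sum_{i,j}x_i^2x_j^2)=O(1)$. This error includes the pairs that are not light.

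Keep each edge independently with probability $\varphi_{ij}/(1+\varphi_{ij})$, which is bounded away from one. Then $Y$ equals $\prod(1+\varphi_{ij})$ times the probability that no two kept edges meet. By Harris's inequality, this probability is at least $\exp\big(-C\sum_i(\sum_j\varphi_{ij})^2\big)$. Hence $\log Y=\sum\varphi_{ij}+O(1)$. ∎

Let $\Psi_{\max}$ be the maximum of $\Psi$ over the integers in $[M_0,2n]$. Theorem 1 is now equivalent to $n^{-C}\Psi_{\max}\le Z\le n^C\Psi_{\max}$.

**Numerical Rounding.** The two thresholds need only be tested up to a factor of two. The proof uses only that $k\,h(M(k))\le2AL(k)$ for $k<k_0$ and that $k_0h(M_0)\ge AL(k_0)$. By Lemma 7(b), dropping $w_m(\mu_i)$ for some cycles with $h(m)\mu_i<2A$ changes $\Psi$ by a factor $n^{O(1)}$, and Lemma 8 is unaffected. Everything else is an elementary function evaluated to polynomially many bits.

## C The Upper Bound

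The main point is that two large components can be replaced by one, while saving half the cost of the smaller.

**Lemma 9.** *Let $m_1\ge\dots\ge m_J>0$, and define $\bar m$ by $E(\bar m)=E(m_1)+\frac12\sum_{j\ge2}E(m_j)$. Then $\sum_jw_{m_j}(k)\le w_{\bar m}(k)$ for every $k$.*

*Proof.* By induction it suffices to treat $J=2$. Put $\rho=m_1/m_2$ and $h_j=h(m_j)$. We may assume $h_2k\ge A$. Superadditivity gives $\bar m\le2m_1$. Since $E'(m)=mh'(m)$,

$$h(\bar m)-h_1\ge\frac{E(m_2)}{4m_1}\ge\frac{h_2}{8\rho}.$$

Using $h_1\ge\rho h_2$, we obtain

$$e^{h(\bar m)k}-e^{h_1k}\ge e^{h_1k}\,\frac{h_2k}{8\rho}\ge\frac{e^{\rho h_2k}}\rho\ge e^{h_2k}.\qquad∎$$

*Proof that $Z\le n^C\Psi_{\max}$.* **Heavy blocks.** Put $e_0=E(b_*)\asymp1$, and let $\mathcal G$ be the set of $m$ for which $E(m)$ is a positive integer multiple of $e_0$. Round the size $b$ of a heavy block up to $m\in\mathcal G$. Then $E(m)\le2E(b)$ and $\Gamma(b)\le h(m)b-E(m)+e_0$. Lemma 6(a) gives

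$$\hat f(B)\le Ce^{-E(m)}\prod_{i\in B}\big(w_m(\mu_i)+t_m(\mu_i)\big),\qquad t_m(k)=C\sqrt{h(m)k}\;\mathbf 1\{h(m)k<A\}.$$

For a function $a$ of cycle lengths, let $\Xi(a)$ be the total weight of all ways to mark some cycles and partition the rest into light blocks. A marked cycle has weight $a(\mu_i)$, and a block has weight $\hat f$. From (3),

$$Z\le\sum_{J\ge0}\frac{C^J}{J!}\sum_{m_1,\dots,m_J\in\mathcal G}e^{-\sum_jE(m_j)}\;\Xi\Big(\sum_j(w_{m_j}+t_{m_j})\Big).\tag{9}$$

By superadditivity we may restrict to tuples with $\sum_jE(m_j)\le2E(n)\le E(2n)$. Fix such a tuple, with $m_1$ largest. By Lemma 9 we may replace $\sum_jw_{m_j}$ by $w_{\bar m}$, where $\bar m\le2n$. For $J=0$ take $\bar m=0$.

**Core cycles.** By Lemma 6(b,c) and (6), a light block containing a core cycle has weight at most

$$\prod_{i\in B\setminus\mathcal N}Cx_i^{-3/2}\prod_{j\in B\cap\mathcal N}Cx_j^2v_j .$$

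Compare it with leaving its non-core cycles as singletons. Summing over the choice of those cycles costs at most $\prod_{j\in\mathcal N}(1+Cx_j^2)=O(1)$ per block. The grouping of core cycles into blocks can be specified with at most $\ell_0$ choices per cycle.

Put $h^+=h(\max(\bar m,M_0/4))$, so that $h^+\ge h(M_0)/16$. Then the entire core contributes a factor at most

$$\prod_{i\notin\mathcal N}\big(e^{h^+\mu_i}+CJ+C\ell_0e^{2L(k_0)}\big)\le C^{J+1}e^{h^+M_0},$$

by Lemma 7(c) and $h^+\mu_i\ge\kappa/16$. The bound is trivial if the core is empty.

**Other cycles.** By Lemma 6(b), replacing the light blocks of three or more non-core cycles by singletons costs a factor at most

$$\exp\Big(\sum_{B\subseteq\mathcal N}\prod_{i\in B}Cx_i^2\Big)=O(1).$$

Since $h(m_j)b_*\le2E(m_j)$, Lemma 7(b) shows that removing the terms $t_{m_j}$ costs at most

$$\exp\Big(\sum_j\sum_{i\in\mathcal N}\frac{t_{m_j}(\mu_i)}{v_i}\Big)\le\prod_j(2+2E(m_j))^C.$$

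What remains is at most $D(\bar m)$.

**Summation.** Put $m=\max(\bar m,M_0)$. We claim that

$$h^+M_0-E(\bar m)\le h(m)M_0-E(m).$$

If $\bar m\ge M_0/4$, this holds because $y\mapsto h(y)M_0-E(y)$ increases on $[0,M_0]$. Otherwise the left side is at most $h(M_0)M_0/4\le\Gamma(M_0)$, which equals the right side.

Rounding $m$ up to an integer increases $E(m)$ by at most $2h(2n)=O(\log n)$. So the summand of our tuple in (9) is at most

$$n^C\,C^J\,\Psi_{\max}\prod_{j\ge2}(2+2E(m_j))^Ce^{-E(m_j)/2}.$$

There are $J$ positions and at most $n^C$ values for the largest entry. The sum over each other entry is $O(1)$. Finally, $\sum_J(J+1)C^J/J!=O(1)$. ∎

## D The Lower Bound

*Proof that $Z\ge n^{-C}\Psi_{\max}$.* Let $m$ attain $\Psi_{\max}$, and put $h=h(m)$ and $H=mh$. Since $m\ge M_0$, each core cycle satisfies $h\mu_i\ge A$. Let $H_0$ be a sufficiently large absolute constant.

Suppose first that $H\le H_0$. Then $hM_0=O(1)$, so the core has $O(1)$ cycles. Also $h\lesssim1/b_*$. By Lemma 7, only $O(1)$ non-core cycles have $w_m(\mu_i)>0$, and each of them has $w_m(\mu_i)\lesssim v_i$. Thus $\Psi(m)\lesssim D(0)$. Making every core cycle a singleton and using (6) gives $Z\ge n^{-C}D(0)$, as required.

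From now on $H>H_0$. Then $m\ge b_*$, so Lemma 7(b) applies with $\Lambda=\log(2+H)$. By (5), $m\gtrsim\sqrt H$. Below, $o(1)$ refers to $H\to\infty$, and implied constants do not depend on $H_0$.

**Choosing the large component.** Draw a configuration in proportion to its weight in $D(m)$. Let $S$ consist of the core and the in cycles, and put $b=\mu(S)$. The set $S$, the pairs and the out cycles form a partition of $[\ell]$. Each partition arises from at most $n+1$ configurations.

By convexity, $\Gamma(b)\ge hb-E(m)$. Therefore Lemma 5 and (6) give

$$Z\ge n^{-C}\,\Psi(m)\,\mathbb E\,W(S),\tag{10}$$

with $W(\varnothing)=1$. We claim that with probability at least $1/2$,

$$b\ge(1-H^{-1/3})m,\qquad\sum_{i\in S}e^{-h\mu_i}\le C\Lambda,\qquad\sum_{i\in S}e^{-0.98h\mu_i}\le H^{1/10}.\tag{11}$$

The core contributes $O(1)$ to both sums, by Lemma 7(c). A non-core cycle lies in $S$ with probability at most $w_m(\mu_i)/(v_i+w_m(\mu_i))$. By Lemma 7(b), the two sums have expectations $O(\Lambda)$ and $O(\Lambda^2H^{0.03})$. Markov's inequality gives the last two conditions with probability at least $3/4$.

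For the first condition, put $m'=\lfloor(1-H^{-1/3})m\rfloor$ and $h'=h(m')\ge h/4$. There is nothing to prove if $m'<M_0$. Otherwise $\Psi(m')\le\Psi(m)$. We have

$$e^{h'k}\,\mathbf 1\{hk\ge A\}\le w_{m'}(k)+e^A\,\mathbf 1\{A\le hk<4A\}.$$

So Lemma 7(b) gives

$$\mathbb E\,e^{-(h-h')b}\le e^{O(\Lambda)-(h-h')M_0}\,\frac{D(m')}{D(m)}\le e^{O(\Lambda)+E(m')-E(m)}.$$

By Markov's inequality and $h(y)\le hy/m$ for $y\le m$,

$$\mathbb P(b\le m')\le\exp\Big(O(\Lambda)-\int_{m'}^m(h-h(y))\,dy\Big)\le\exp\big(O(\Lambda)-\tfrac12H^{1/3}\big)=o(1).$$

This proves the claim. Fix $S$ satisfying (11). Since $H\le n^C$, it remains by (10) to prove $W(S)\ge H^{-C}$.

**The cost of violating a constraint.** Let $\varnothing\ne T\subsetneq S$ and $\theta=\mu(T)$. Call $T$ *violated* if $G(T)/G(S)<p$, where $p=(Q^\theta-1)/(Q^b-1)\le\theta/b$. We have

$$\frac{bp}\theta=e^{-u(b-\theta)/2}\frac{s(u\theta)}{s(ub)},\qquad\frac{b(1-p)}{b-\theta}=e^{u\theta/2}\frac{s(u(b-\theta))}{s(ub)}.$$

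So the binary relative entropy satisfies the exact identity

$$b\,\mathrm{KL}(\theta/b\,\|\,p)=\Delta(\theta):=\Gamma(b)-\Gamma(\theta)-\Gamma(b-\theta).$$

Chernoff's bound applied to $pG(S\setminus T)-(1-p)G(T)$ gives $\mathbb P(T\text{ is violated})\le e^{-\Delta(\theta)}$.

The function $\Delta$ is concave and symmetric about $b/2$. By (5) and (11), for $\theta\le b/400$,

$$\Delta(\theta)\ge\theta h(b-\theta)-\tfrac12\theta h(\theta)\ge h\theta\,\big(1-2H^{-1/3}-3\theta/b\big).\tag{12}$$

We treat $T$ and $S\setminus T$ together, so we may assume $\theta\le b/2$.

**Large sets.** Suppose $\theta>b/400$. Then $\Delta(\theta)\ge\Delta(b/400)\ge0.99\,hb/400$. There are at most $2^{|S|}\le2^{hb/1000}$ sets in all. So some such set or its complement is violated with probability at most $e^{-H/C}$.

**Intermediate sets.** Suppose $\theta\le b/400$ and $h\theta>H^{1/5}$. Then $\Delta(\theta)\ge0.99\,h\theta$. By (11), the union bound is at most

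$$2e^{-0.01H^{1/5}}\prod_{i\in S}\big(1+e^{-0.98h\mu_i}\big)\le2\exp\big(H^{1/10}-0.01H^{1/5}\big).$$

**Small sets.** Suppose $h\theta\le H^{1/5}$. Here a union bound is too weak, so we constrain each cycle separately. Put $I(y)=y-1-\log y$. Chernoff's bound gives $\mathbb P(\mu_iI(G_i/\mu_i)>r)\le2e^{-r}$. By independence and (11), the event

$$\mathcal E=\{\mu_iI(G_i/\mu_i)\le h\mu_i-1\ \text{ for all }i\in S\}$$

has probability at least $\prod_{i\in S}(1-2e^{1-h\mu_i})\ge H^{-C}$. Since $b\gtrsim\sqrt H$, the event $\mathcal E'=\{|G(S)-b|\le\Lambda\sqrt b\}$ fails with probability at most $2e^{-\Lambda^2/4}$.

Assume that $\mathcal E$ and $\mathcal E'$ hold. Put $y=G(T)/\theta$ and $y'=G(S\setminus T)/(b-\theta)$. Convexity gives $\theta I(y)\le h\theta-1$. We also have $I(y)\gtrsim\min(|y-1|,|y-1|^2)$ and $\theta/b\le2H^{-4/5}$. Therefore

$$|G(T)-\theta|\lesssim\sqrt\theta\,H^{1/10}+H^{1/5}\lesssim\sqrt b\,H^{-1/20},\qquad|y'-1|\lesssim\Lambda/\sqrt b .$$

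It follows that

$$\theta I(y/y')-\theta I(y)=(G(T)-\theta)(1/y'-1)+\theta I(1/y')=o(1).$$

If $T$ or its complement were violated, we would have

$$\Delta(\theta)\le b\,\mathrm{KL}\Big(\frac\theta b\,\Big\|\,\frac{G(T)}{G(S)}\Big)=\min_{a>0}\big[\theta I(y/a)+(b-\theta)I(y'/a)\big]\le\theta I(y/y')\le h\theta-1+o(1).$$

But (12) gives $\Delta(\theta)\ge h\theta-o(1)$, a contradiction.

Combining the three ranges,

$$W(S)\ge H^{-C}-2e^{-\Lambda^2/4}-2e^{H^{1/10}-0.01H^{1/5}}-e^{-H/C}\ge\tfrac12H^{-C}$$

when $H_0$ is large. This proves the lower bound and completes the proof of Theorem 1. ∎

## E Limitations

The exponents in Theorems 1 and 2 are absolute but large, and we make no claim of practical speed. The worst-case guarantees concern continuous time. For a fixed number of discrete steps, Corollary 4 excludes a set of small probability, and we do not prove an approximation scheme for $N_t(\sigma)$ at every pair $(t,\sigma)$.
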